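# On the Primal Functions of Invex-Incave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimax problems are commonly analyzed through the primal function $F(x)=\max_y f(x,y)$. Convexity passes from $f(\cdot,y)$ to $F$, but invexity, the absence of spurious stationary points, is in general destroyed by taking maxima. We ask which functions are primal functions of the invex-incave problems studied by Thoma, Shen and He. We show that they are exactly the lower-$C^1$ functions that are invex and increasing at infinity. Necessity comes from a hidden convexity: if the inner problem is incave, Danskin's formula holds without its convex hull. Sufficiency comes from a construction with as many dual as primal variables, and this number cannot be reduced in general. As a consequence, gradient dominance inequalities pass to $F$ with unchanged constants against any incave adversary.

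## 1 Introduction

Many algorithms for $\min_x\max_y f(x,y)$ behave like descent methods for the primal function $F(x)=\max_y f(x,y)$. Whether they solve the problem thus depends on the landscape of $F$, whereas structural assumptions are usually made on the slices $f(\cdot,y)$ and $f(x,\cdot)$.

Outside the convex setting, it is hard to pass from the slices to $F$. A subgradient of $F$ is an *average* of gradients of several slices, and an average can vanish when none of its terms does. Kitamura et al. [2026] recently showed that published guarantees for robust Markov decision processes fail for this reason.

Thoma, Shen and He [2026] study *invex-incave* problems, in which neither player has a spurious stationary point when the opponent's action is fixed. They prove that the solution sets are connected when the best responses are sufficiently regular. The function $F$ is a tool in their proofs, and this suggests a question about the tool itself: *which functions can $F$ be?* In particular, can $F$ have a spurious stationary point although no slice has one?

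We answer the question under their standing assumption alone. The primal function is always invex, and apart from the evident regularity and growth conditions this is the only restriction (Theorem 2). Invexity survives because every average of gradients at best responses is itself the gradient at a single best response (Theorem 3).

**Related Work.** It is classical that the convex hull in Danskin's formula can be dropped for concave inner problems. Guo et al. [2023] obtain optimality conditions with a single best response under concavity or inner semicontinuity assumptions. If $\nabla f$ is Lipschitz and the inner problem satisfies the Polyak-Łojasiewicz (PL) inequality, then $F$ is differentiable [Nouiehed et al., 2019] and inherits the PL inequality in $x$ [Yang et al., 2020]. Theorem 3 needs no concavity, no quantitative inequality and no inner semicontinuity.

Topological conditions on solution sets are known to force convexity in other contexts. These include tight maps [Kuiper, 1997], contact sets in optimal transport [Loeper, 2009] and Chebyshev sets [Vlasov, 1973]. Our use of Brouwer's theorem follows the pattern of Vlasov's argument. See also the saddle point theorem of Debreu [1952].

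Our converse starts from the fact that a weakly convex function can be recovered from its Moreau envelope [Lasry and Lions, 1986; Rockafellar and Wets, 1998]. This settles the case of Lipschitz gradients (Proposition 1). The general case requires a different kernel.

## 2 Primal Functions of Invex-Incave Problems

We write $\partial$ for the Clarke subdifferential and use its basic calculus [Clarke, 1983].

**Definition 2.1** (Invexity [Hanson, 1981; Reiland, 1990])**.** A locally Lipschitz function $g:\mathbb R^n\to\mathbb R$ is *invex* if $0\in\partial g(x)$ implies that $x$ is a global minimizer. It is *incave* if $-g$ is invex.

A continuous $g$ is *increasing at infinity* if every set $\{g\le g(x)\}$ is bounded. Equivalently, $g<\sup g$ everywhere and $g(x)\to\sup g$ as $|x|\to\infty$. It is *decreasing at infinity* if $-g$ is increasing at infinity. The setting of Thoma et al. [2026] is the following.

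**Assumption 1.** The function $f$ belongs to $C^1(\mathbb R^n\times\mathbb R^m)$. Every $f(\cdot,y)$ is invex and increasing at infinity, and every $f(x,\cdot)$ is incave and decreasing at infinity.

The best response set $\mathrm{BR}(x)=\arg\max f(x,\cdot)$ is then nonempty and compact. It is also locally bounded in $x$. Indeed, fix $\bar y\in\mathrm{BR}(\bar x)$ and a sphere strictly enclosing $\mathrm{BR}(\bar x)$. For $x$ near $\bar x$, the set $\{f(x,\cdot)\ge f(x,\bar y)\}$ misses the sphere. Superlevel sets of $f(x,\cdot)$ are connected [Thoma et al., 2026, Theorem 2], so this set lies inside the sphere. Hence $F$ belongs to the following class.

**Definition 2.2** (Lower-$C^1$ [Spingarn, 1981])**.** A function $F$ is *lower-$C^1$* if near every point it has the form $F(x)=\max_{y\in N}g(x,y)$, where $N$ is compact and $g,\nabla_xg$ are jointly continuous.

**Theorem 1** (Danskin [1966], Clarke [1983])**.** *Such a function is locally Lipschitz, and*
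$$\partial F(x)=\operatorname{conv}\{\nabla_xg(x,y):y\in N,\ g(x,y)=F(x)\}.$$

Uniform continuity of $\nabla_xg$ then gives, uniformly for $x$ in a bounded set,
$$F(x')\ge F(x)+\langle\xi,x'-x\rangle-o(|x'-x|)\qquad\text{for all }\xi\in\partial F(x).\tag{1}$$

The convex hull would be harmless if averages of slices were invex. Assumption 1 does not ensure this. It holds for $f(x,y)=-e^{-(x+y)^2}-y^2$, yet $f(\cdot,2)+f(\cdot,-2)$ has a spurious stationary point at $0$. Moreover, a slight weakening of incavity already allows a non-invex $F$.

**Example 1.** For $x=(t,w)\in\mathbb R\times\mathbb R^2$ and $y\in\mathbb R^2$, let
$$f=(1+|y|^2)t^4+(|w|^2-|y|^2)t^2+|w|^2+2\langle w,y\rangle-(|y|^2-1)^2 .$$
Each $f(\cdot,y)$ is coercive. If $\nabla_wf=0$, then $w=-y/(1+t^2)$, so $|w|^2\ge(1-2t^2)|y|^2$ and $t\,\partial_tf\ge4t^4$. Thus $f(\cdot,y)$ has one stationary point and is invex.

In $y$, we have $f=a(|y|^2)+2\langle w,y\rangle$ with $a$ a strictly concave quadratic. A stationary point with $a'\le0$ is a global maximizer, as one sees by replacing $a$ with its tangent line. One with $a'>0$ has positive curvature on $y^\perp$. So the inner problem has no spurious second-order stationary points.

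Nevertheless $F$ is not invex. It is even, so $0\in\partial F(0)$, while $F(\tfrac12,0)<0=F(0)$.

Under Assumption 1 this cannot happen, and no other landscape is excluded.

**Theorem 2** (Characterization of Primal Functions)**.** *For $F:\mathbb R^n\to\mathbb R$, the following are equivalent.*

*(a) $F$ is the primal function of some $f$ satisfying Assumption 1, for some $m$.*

*(b) $F$ is lower-$C^1$, invex and increasing at infinity.*

*If (b) holds, one can take $m=n$.*

The implication (a)⇒(b) rests on a statement about the inner problem alone, which we give with constraints. A $C^1$ function $g$ is *incave on* a convex set $\mathcal Y$ if every $y\in\mathcal Y$ with $\langle\nabla g(y),y'-y\rangle\le0$ for all $y'\in\mathcal Y$ maximizes $g$ over $\mathcal Y$. In that case $-g$ is *invex on* $\mathcal Y$.

**Assumption 2.** The sets $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ are nonempty, closed and convex, $f\in C^1(\mathbb R^n\times\mathbb R^m)$, and $f(x,\cdot)$ is incave on $\mathcal Y$ for all $x\in\mathcal X$. With $F$ and $\mathrm{BR}$ defined by maximizing over $\mathcal Y$, the map $\mathrm{BR}$ is nonempty-valued and locally bounded on $\mathbb R^n$.

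The last condition is automatic for compact $\mathcal Y$. Assumption 1 implies Assumption 2 with $\mathcal X=\mathbb R^n$ and $\mathcal Y=\mathbb R^m$.

**Theorem 3** (Hidden Convexity)**.** *Under Assumption 2, for every $x\in\mathcal X$ and $\xi\in\partial F(x)$ there is $y\in\mathrm{BR}(x)$ with*
$$\langle\nabla_xf(x,y)-\xi,\;x'-x\rangle\ge0\qquad\text{for all }x'\in\mathcal X.$$
*In particular, if $\mathcal X=\mathbb R^n$, then $\partial F(x)=\{\nabla_xf(x,y):y\in\mathrm{BR}(x)\}$.*

The idea is that gradient ascent yields near-best responses that depend continuously on $x$, which allows a fixed point argument at small scales.

*Proof.* Translating $x$ and subtracting an affine function of $x$ does not affect the inner problem. So assume $x=0$, $\xi=0$ and $F(0)=0$. Put
$$p(y)=\nabla_xf(0,y),\qquad T=\{u\in\mathcal X:|u|\le1\},\qquad \mu(y)=\min_{u\in T}\langle p(y),u\rangle\le0 .$$
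We must find $y\in\mathrm{BR}(0)$ with $\mu(y)=0$. If there is none, then there are $a,\delta>0$ with $\mu\le-\delta$ on the compact set $N=\{y\in\mathcal Y:d(y,\mathrm{BR}(0))\le2a\}$.

For small $t>0$, Lemma 1 in Appendix A.5 gives a continuous $\sigma:tT\to N$ with $f(tu,\sigma(tu))\ge F(tu)-t\delta/2$. Let $\Pi_T$ be the projection onto $T$. By Brouwer's theorem, the map $u\mapsto\Pi_T\big(u-p(\sigma(tu))\big)$ has a fixed point $u\in T$. For $y=\sigma(tu)$, this means $\langle p(y),u\rangle=\mu(y)\le-\delta$. Since $f(0,y)\le0$,
$$F(tu)-t\delta/2\le f(tu,y)=f(0,y)+t\langle p(y),u\rangle+o(t)\le-t\delta+o(t),$$
where the error is uniform on $T\times N$. But (1) gives $F(tu)\ge-o(t)$, a contradiction for small $t$. ∎

*Proof of Theorem 2, (a)⇒(b).* We have seen that $F$ is lower-$C^1$. For $y\in\mathrm{BR}(x)$, the set $\{F\le F(x)\}$ lies in the bounded set $\{f(\cdot,y)\le f(x,y)\}$, so $F$ is increasing at infinity. If $0\in\partial F(x)$, Theorem 3 gives $y\in\mathrm{BR}(x)$ with $\nabla_xf(x,y)=0$. By invexity of $f(\cdot,y)$, we get $F(x')\ge f(x',y)\ge f(x,y)=F(x)$ for all $x'$. ∎

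The converse is easiest when $F$ is *weakly convex*, that is, when $F+\frac\rho2|\cdot|^2$ is convex for some $\rho>0$.

**Proposition 1** (Lipschitz Gradients)**.** *A function is the primal function of some $f$ that satisfies Assumption 1 and has a Lipschitz gradient if and only if it is weakly convex, invex and increasing at infinity. In that case $f$ can be chosen concave in $y$.*

The proof takes
$$f(x,y)=\min_u\,[F(x+u)+K(u,y)]\tag{2}$$
with $K(u,y)=|u|^2/2\lambda-\langle y,u\rangle$. This kernel has two jobs. Its curvature at $u=0$ makes $\max_yf$ equal to $F$, and its curvature at its minimizer $u=\lambda y$ makes $f(\cdot,y)$ invex.

For a general lower-$C^1$ function, no finite curvature outweighs the nonconvexity of $F$. We therefore take $K$ to be the maximum of two convex functions, each infinitely curved at one of these two places. The minimizer in (2) may then fail to be unique, and the resulting function is only locally Lipschitz. We show that all minimizers nevertheless agree on an improving direction for each player. This lets us smooth the function without creating stationary points. Appendix A.1 gives the details.

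The choice $m=n$ cannot be improved, as $F(x)=|x|$ shows in view of the next bound.

**Proposition 2** (Dual Dimension)**.** *Under Assumption 1, $\dim\partial F(x)\le m$ for every $x$.*

## 3 Consequences for Nonconvex Games

We now apply these results to gradient dominance (Section 3.1), to the shape of the set of saddle points (Section 3.2), and to games with several minimizing players (Section 3.3).

### 3.1 Gradient Dominance

**Proposition 3.** *Let Assumption 2 hold and let $\alpha,\mu,D>0$.*

*(i) Suppose $\mathcal X=\mathbb R^n$ and $|\nabla_xf(x,y)|^\alpha\ge\mu\,(f(x,y)-\inf f(\cdot,y))$ on $\mathcal X\times\mathcal Y$. Then $|\xi|^\alpha\ge\mu\,(F(x)-\inf F)$ for all $x$ and all $\xi\in\partial F(x)$.*

*(ii) Suppose $\mathcal X$ is compact and $f(x,y)-\min_{\mathcal X}f(\cdot,y)\le D\max_{x'\in\mathcal X}\langle\nabla_xf(x,y),x-x'\rangle$ on $\mathcal X\times\mathcal Y$. Then $F(x)-\min_{\mathcal X}F\le D\max_{x'\in\mathcal X}\langle\xi,x-x'\rangle$ for all $x\in\mathcal X$ and $\xi\in\partial F(x)$.*

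*Proof.* Apply the hypothesis at the point $y$ given by Theorem 3. Then use $f(x,y)=F(x)$ and $f(\cdot,y)\le F$. ∎

Part (i) replaces the inner PL inequality and the Lipschitz gradient of Yang et al. [2020] by Assumption 2. The conclusion of (ii) is the subgradient dominance of Kitamura et al. [2026]. They show that it fails for general adversaries and prove it under two conditions specific to Markov decision processes. Incavity is a sufficient condition of a different kind.

### 3.2 Saddle Points

Theorem 2 also applies to $-G$, where $G(y)=\min_xf(x,y)$. An invex-incave game therefore splits into two invex minimization problems. A compact set is *cellular* if each of its neighborhoods contains a closed topological ball with the set in its interior.

**Proposition 4.** *Under Assumption 1, the set $\{F\le c\}$ is cellular whenever $\min F\le c<\sup F$. The set $E$ of saddle points is nonempty and cellular.*

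Cellular sets are connected. Thoma et al. [2026] obtain connectedness of $E$ under inner Lipschitz or Hölder continuity of the best responses.

### 3.3 Teams Against an Incave Adversary

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$. Player $i$ chooses $x_i\in\mathcal X_i$ to minimize $f$, and an adversary chooses $y\in\mathcal Y$ to maximize it. For multilinear payoffs, von Stengel and Koller [1997] showed that an optimal team strategy extends to an equilibrium. Multilinearity is not needed.

**Proposition 5.** *Let Assumption 2 hold, and let $f$ be invex on $\mathcal X_i$ as a function of each $x_i$ separately. For every local minimizer $x$ of $F$ on $\mathcal X$, there is $y$ such that $(x,y)$ is a pure Nash equilibrium.*

*Proof.* Some $\xi\in\partial F(x)$ satisfies $\langle\xi,x'-x\rangle\ge0$ for all $x'\in\mathcal X$. By Theorem 3, so does $\nabla_xf(x,y)$ for some $y\in\mathrm{BR}(x)$. Each $x_i$ is thus stationary for player $i$, and hence a best response. ∎

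## 4 Conclusion

We determined the primal functions of invex-incave problems. An incave adversary cannot create a spurious stationary point, but can produce every invex lower-$C^1$ landscape that increases at infinity. We have not determined which pairs $(F,G)$ occur together, or the least dual dimension needed for a given $F$.

## A Proofs

Section A.1 completes the proof of Theorem 2. Sections A.2 to A.4 prove Propositions 1, 2 and 4. Section A.5 contains two lemmas, on near-best responses and on smoothing.

### A.1 Proof of Theorem 2, (b)⇒(a)

**Step 1: A global modulus.** Both (a) and (b) are invariant under adding constants and under smooth diffeomorphisms in $x$. Choose a smooth, positive, nondecreasing function $a$ with
$$\max\{|\xi|:\xi\in\partial F(x)\}\,/\,a(|x|^2)\to0\qquad\text{as }|x|\to\infty .$$
The map $\Psi(x)=a(|x|^2)x$ is a diffeomorphism of $\mathbb R^n$ with $D\Psi(x)\succeq a(|x|^2)I$. Replacing $F$ by $F\circ\Psi^{-1}-\min F$, we may assume that $\min F=0$ and that the subgradients of $F$ tend to zero at infinity.

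Then $F$ is globally Lipschitz and (1) holds uniformly on $\mathbb R^n$. So there is a bounded nondecreasing $\varepsilon\ge0$ with $\varepsilon(0+)=0$ such that, for $e(t)=t\varepsilon(t)$,
$$F(x')\ge F(x)+\langle\xi,x'-x\rangle-e(|x'-x|)\qquad\text{for all }x,x'\text{ and }\xi\in\partial F(x).\tag{3}$$

Let $\bar\varepsilon$ be the least concave majorant of $\varepsilon$ on $[0,\infty)$. It is continuous and nondecreasing, and it vanishes at $0$. Define
$$\kappa(t)=\sqrt t+400\int_1^2\bar\varepsilon(\tau t)\,d\tau,\qquad\omega(t)=\int_0^t\kappa .$$
The function $\kappa$ is concave with $\kappa(0)=0$, hence subadditive. It satisfies $\kappa\ge400\varepsilon$ and is $C^1$ on $(0,\infty)$ with $\kappa'(t)\ge1/(2\sqrt t)$. Thus $\omega(|\cdot|)$ is convex, $C^1$ and superlinear, and for $t>0$,
$$\tfrac12t\kappa(t)\le\omega(t)<t\kappa(t),\qquad\omega(2t)\le4\omega(t),\qquad e(2t)\le\tfrac1{50}\omega(t).\tag{4}$$

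**Step 2: The kernel.** For $y\in\mathbb R^n$, define $r\ge0$ by $2\kappa(r)=|y|$. Put $s=s(y)=ry/|y|$, with $s(0)=0$. The map $s$ is $C^1$, because $r/|y|$ and $dr/d|y|$ tend to $0$ as $y\to0$. Set
$$K_1(u,y)=\omega(|u|)-\langle y,u\rangle,\qquad K_2(u,y)=\tfrac1{10}\,\omega(|u-s|)-\omega(r),\qquad K=\max\{K_1,K_2\}.$$
Both pieces are jointly $C^1$ and convex in $u$. We call $K_i$ *active* where it equals $K$. The set $\partial K(u,y)$ is the convex hull of the gradients of the active pieces. We need three facts.

**(K1)** *We have $K(0,y)=0$ and $K(s,y)=-\omega(r)$. The sets $\partial K(0,y)$ and $\partial K(s,y)$ are single points, with $u$-components $-y$ and $0$ respectively.*

For $y\ne0$, only $K_1$ is active at $u=0$. Only $K_2$ is active at $u=s$, because $\omega(r)-2r\kappa(r)<-\omega(r)$ by (4). For $y=0$ we have $s=0$, and both pieces vanish at $(0,0)$ together with their gradients.

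**(K2)** *We have $K_2(u,y)\le\frac12\omega(|u|)-\frac12\omega(r)$.*

Indeed, convexity and (4) give $\omega(|u|+r)\le2\omega(|u|)+2\omega(r)$.

**(K3)** *If $K_2$ is active at $(u,y)$ and $u\ne0$, then $y\neq0$, $\langle y,u\rangle\ge\frac14|y||u|$ and $\langle\nabla_yK_2(u,y),y\rangle<0$.*

By (K2), $\langle y,u\rangle\ge\frac12(\omega(|u|)+\omega(r))$, so $y\ne0$. Convexity and (4) give
$$\omega(|u|)+\omega(r)\ge2\omega(r)+\kappa(r)(|u|-r)\ge\kappa(r)|u|=\tfrac12|y||u|,$$
which proves the second claim. Also $2\kappa(r)|u|\ge\langle y,u\rangle\ge\frac12\omega(|u|)\ge\frac14|u|\kappa(|u|)$. Hence $\kappa(|u|)\le8\kappa(r)$ and $\kappa(|u-s|)\le9\kappa(r)$. As $y$ moves outward along its ray, $r$ increases at a positive rate, and
$$\frac{dK_2}{dr}\le\tfrac1{10}\kappa(|u-s|)-\kappa(r)<0 .$$

**Step 3: A Lipschitz model.** Let
$$f_0(x,y)=\min_u\,[F(x+u)+K(u,y)],$$
and let $U=U(x,y)$ be the set of minimizers. Taking $u=0$ gives $f_0\le F$. Since $F\ge0$ and $\omega$ is superlinear, $U$ is nonempty, compact and locally bounded. So $f_0$ is locally Lipschitz.

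Call $(u,q,\eta)$ *admissible* at $(x,y)$ if
$$u\in U,\qquad(q,\eta)\in\partial K(u,y),\qquad-q\in\partial F(x+u).$$
By optimality, every $u\in U$ belongs to an admissible triple. Moreover,
$$\partial f_0(x,y)\subseteq\operatorname{conv}\{(-q,\eta):(u,q,\eta)\text{ admissible}\}.\tag{5}$$
To see this, suppose first that $f_0$ is differentiable at $(x,y)$, and take $u\in U$. Then $(\nabla f_0(x,y),0)$ is a subgradient of $(x,y,u)\mapsto F(x+u)+K(u,y)$. By the sum rule, $\nabla f_0(x,y)=(-q,\eta)$ for an admissible triple. Admissible triples are locally bounded and stable under limits. Since $\partial f_0$ is the convex hull of the limits of gradients, (5) follows.

In the rest of this step and in Steps 4 and 5, we fix $(x,y)$ and omit $y$ from $K$. An admissible triple defines the affine function $\ell(u')=K(u)+\langle q,u'-u\rangle$. It is a convex combination of the tangent planes at $u$ of the active pieces, so $\ell\le K$. For $u'\in U$ we have $K(u')-K(u)=F(x+u)-F(x+u')$. Thus (3) gives
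$$K(u')-\ell(u')\le e(|u'-u|)\qquad\text{for all }u'\in U.\tag{6}$$

**Step 4: The minimizing player.** Let $Z_{\min}=\{(x,y):F(x+s(y))=0\}$, a closed set. By (K1),
$$K(u)\ge K(s)+\tfrac1{10}\omega(|u-s|).$$
So on $Z_{\min}$ we have $U=\{s\}$ and $f_0=-\omega(r)$. There $\partial f_0$ is a single point by (5) and (K1). Conversely, if $U=\{s\}$, then $0\in\partial F(x+s)$, and invexity of $F$ gives $(x,y)\in Z_{\min}$.

Now let $(x,y)\notin Z_{\min}$. Choose $u^*\in U$ farthest from $s$, so that $t=|u^*-s|>0$. Every admissible triple has $|u^*-u|\le2t$. By (6) and (4),
$$\langle q,u^*-s\rangle=\ell(u^*)-\ell(s)\ge K(u^*)-e(2t)-K(s)\ge\left(\tfrac1{10}-\tfrac1{50}\right)\omega(t)>0 .$$
By (5), no element of $\partial f_0(x,y)$ has vanishing $x$-component.

**Step 5: The maximizing player.** Let $Z_{\max}=\{(x,y):y\in\partial F(x)\}$, a closed set. For $\xi\in\partial F(x)$ and $u\ne0$, (3), (4) and $K\ge K_1$ give
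$$F(x+u)+K(u)>F(x)+\langle\xi-y,u\rangle.\tag{7}$$
So on $Z_{\max}$ we have $U=\{0\}$ and $f_0=F(x)$. There $\partial f_0$ is again a single point. Conversely, $0\in U$ implies $y\in\partial F(x)$ by (K1).

Now let $(x,y)\notin Z_{\max}$, so that $0\notin U$. We find a vector that has positive inner product with $\eta$ for all admissible triples. By (5), no element of $\partial f_0(x,y)$ then has vanishing $y$-component.

*Case 1: $K_2$ is inactive throughout $U$.* Then $\eta=-u$. Fix $\xi\in\partial F(x)$. By (7) and $f_0\le F$, we get $\langle\eta,\xi-y\rangle>0$.

*Case 2: $K_2$ is active at some $u_1\in U$.* We claim that $\langle y,u\rangle>0$ for all $u\in U$. Given the claim, the vector $-y$ works. It has positive inner product with $\nabla_yK_1=-u$, and by (K3) with $\nabla_yK_2$ wherever that piece is active.

Suppose instead that $\langle y,u_2\rangle\le0$ for some $u_2\in U$. By (K3), $K_2$ is inactive at $u_2$, and the cosine of the angle between $u_1$ and $u_2$ is at most $\sqrt{15}/4<31/32$. Write $\{u_1,u_2\}=\{u,u'\}$ with $|u|\le|u'|$, and let $\ell$ come from an admissible triple at $u$. At $u'$, the tangent plane of $K_1$ at $u$ has the value
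$$\omega(|u|)+\kappa(|u|)\Big(\frac{\langle u,u'\rangle}{|u|}-|u|\Big)-\langle y,u'\rangle\le\omega\big(\tfrac{31}{32}|u'|\big)-\langle y,u'\rangle\le K(u')-\tfrac1{32}\omega(|u'|).$$
If $K_2$ is active at $u$, then $u'=u_2$. By convexity, (K2) and $\langle y,u'\rangle\le0$, the tangent plane of $K_2$ at $u$ has at $u'$ a value of at most
$$K_2(u')\le\tfrac12\omega(|u'|)\le K(u')-\tfrac12\omega(|u'|).$$
Therefore $K(u')-\ell(u')\ge\frac1{32}\omega(|u'|)$. But (6) and (4) bound the left side by $e(2|u'|)\le\frac1{50}\omega(|u'|)$. This contradiction proves the claim.

**Step 6: Growth and smoothing.** Let $S=\sup F\in(0,\infty]$. Taking $u=s$ gives
$$f_0(x,y)\le F(x+s)-\omega(r)<S-\omega(r).$$
Since $F$ is Lipschitz and $\omega$ is superlinear, $f_0(x,y)\to-\infty$ as $|y|\to\infty$. On the other hand,
$$f_0(x,y)+\omega(r)\ge\min_u\big[F(x+u)+\tfrac1{10}\omega(|u-s|)\big].$$
Fix $y$ and $c<S$. The bracket is at most $c$ only if $x+u$ and $u$ stay in bounded sets. Hence $f_0(x,y)\to S-\omega(r)$ as $|x|\to\infty$.

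By Steps 4 and 5, Lemma 2 applies with
$$Z=Z_{\min}\cup Z_{\max},\qquad\delta=\min\big\{1,\tfrac12(S-\omega(r)-f_0)\big\}.$$
Let $f$ be the resulting $C^1$ function. It has the same limits as $f_0$ and satisfies $f<S-\omega(r)$. So it is increasing at infinity in $x$ and decreasing at infinity in $y$. In particular, $\min_xf$ and $\max_yf$ are attained.

Steps 4 and 5 also apply at points of $Z$, where $\nabla f=\nabla f_0$. Hence $\nabla_xf$ vanishes only on $Z_{\min}$, where $f=-\omega(r)$. Likewise $\nabla_yf$ vanishes only on $Z_{\max}$, where $f=F(x)$. All stationary points of a slice thus share one value, which must be its optimal value. Therefore $f$ satisfies Assumption 1 and $\max_yf(x,y)=F(x)$. ∎

### A.2 Proof of Proposition 1

If $\nabla f$ is $L$-Lipschitz, then $F+\frac L2|\cdot|^2$ is a maximum of convex functions. The other necessary conditions come from Theorem 2.

Conversely, let $0<\lambda<1/\rho$ and $h(z)=\min_x[F(x)+|x-z|^2/2\lambda]$. The minimizer $P(z)$ is unique and is characterized by $(z-P(z))/\lambda\in\partial F(P(z))$. The gradient $\nabla h(z)=(z-P(z))/\lambda$ is Lipschitz [Rockafellar and Wets, 1998].

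If $\nabla h(z)=0$, then $0\in\partial F(z)$, so $h(z)=\min F=\min h$. Thus $h$ is invex. If $h(z)\le h(z_0)$, then $F(P(z))+|z-P(z)|^2/2\lambda\le F(z_0)$, which bounds $P(z)$ and $z$. Thus $h$ is increasing at infinity.

The function (2) equals $h(x+\lambda y)-\lambda|y|^2/2$. It therefore has a Lipschitz gradient and the required properties in $x$. By (2), it is concave in $y$ and at most $F(x)$, with equality exactly when $y\in\partial F(x)$. A concave function with a nonempty compact set of maximizers tends to $-\infty$, so Assumption 1 holds. ∎

### A.3 Proof of Proposition 2

Normalize as in the proof of Theorem 3, with $0$ in the relative interior of $\partial F(0)$, and let $p(y)=\nabla_xf(0,y)$. Let $\Sigma$ be the unit sphere of the span of $\partial F(0)$, which we may assume has dimension $k\ge1$. By (1), there is $c>0$ with $F(tu)\ge2ct$ for all $u\in\Sigma$ and small $t>0$.

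Apply Lemma 1 with $a=1$ and tolerance $ct$. Since $f(0,\cdot)\le0$,
$$ct\le f(tu,\sigma(tu))\le t\langle p(\sigma(tu)),u\rangle+o(t).$$
For small $t$, this gives $\langle p(\sigma(tu)),u\rangle>0$ on $\Sigma$. So the continuous map $u\mapsto\sigma(tu)\in\mathbb R^m$ identifies no pair of antipodal points. The Borsuk-Ulam theorem yields $m\ge k$. ∎

### A.4 Proof of Proposition 4

Once $F$ is known to be invex, the standard flow argument for attractors applies [cf. Garay, 1991]. The set $C=\{F\le c\}$ is compact and contains all stationary points. Write its complement as a countable union of open balls $B_j$, each with a vector $v_j$ such that $\langle\xi,v_j\rangle<0$ for all subgradients $\xi$ at points of $B_j$. Take smooth $\chi_j\ge0$ with $\{\chi_j>0\}=B_j$, so small that $V=\sum_j\chi_jv_j$ is bounded and Lipschitz.

The flow $\phi_t$ of $V$ fixes $C$, and $F$ strictly decreases along all other trajectories. Forward trajectories are bounded, so they approach $C$ by LaSalle's principle. Let $B$ be a closed ball with $C$ in its interior, and let $c'>c$. The open sets $\{F\circ\phi_t<c'\}$ increase with $t$ and cover $B$. Hence $\phi_t(B)\subseteq\{F<c'\}$ for large $t$. The sets $\{F<c'\}$ form a neighborhood basis of $C$, so $C$ is cellular.

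The proof of (a)⇒(b) extends each minimizer of $F$ to a saddle point. Thus $E\neq\emptyset$ and $\min F=\max G$, which gives $E=\arg\min F\times\arg\max G$. Both factors are cellular, and so is their product. ∎

### A.5 Auxiliary Results

**Lemma 1** (Continuous Near-Best Responses)**.** *Let Assumption 2 hold with $0\in\mathcal X$. Let $a>0$ and $N=\{y\in\mathcal Y:d(y,\mathrm{BR}(0))\le2a\}$. There is $\rho>0$ such that for every $\epsilon>0$, some continuous map $\sigma$ from $\mathcal X_\rho=\{x\in\mathcal X:|x|\le\rho\}$ to $N$ satisfies $f(x,\sigma(x))\ge F(x)-\epsilon$.*

*Proof.* Put $\Delta(x,y)=F(x)-f(x,y)$ and fix $y_0\in\mathrm{BR}(0)$. By compactness there are $b,\rho>0$ such that, for all $x\in\mathcal X_\rho$,
$$\Delta(x,y_0)\le b,\qquad\Delta(x,y)>b\quad\text{whenever }y\in N\text{ and }d(y,\mathrm{BR}(0))\ge a.$$
We may assume $\epsilon\le b$. The continuous field $v(x,y)=\Pi_{\mathcal Y}(y+\nabla_yf(x,y))-y$ satisfies $\langle\nabla_yf,v\rangle\ge|v|^2$ on $\mathcal X\times\mathcal Y$. By incavity, it vanishes only where $\Delta=0$. So there is $\gamma>0$ with $|v|^2\ge2\gamma$ at all points of $\mathcal X_\rho\times N$ where $\Delta\ge\epsilon/2$.

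Choose $\tau\in(0,1]$ so small that $\tau\gamma\le\epsilon/2$ and that, on $\mathcal X_\rho\times N$,
$$\tau|v|\le a,\qquad f(x,y+\tau v)\ge f(x,y)+\tau|v|^2-\tau\gamma .$$
The point $y^+=y+\tau v$ lies in $\mathcal Y$ and satisfies
$$\Delta(x,y^+)\le\max\{\Delta(x,y)-\tau\gamma,\ \epsilon\}.$$
If $y\in N$ and $\Delta(x,y)\le b$, then $d(y,\mathrm{BR}(0))<a$. So $y^+\in N$ and $\Delta(x,y^+)\le b$. Let $\sigma(x)$ be the result of $\lceil b/(\tau\gamma)\rceil$ such steps from $y_0$. ∎

The last lemma is a version of the usual smoothing by partitions of unity [cf. Czarnecki and Rifford, 2006].

**Lemma 2** (Smoothing)**.** *Let $f_0:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $Z$ be nonempty and closed. Suppose that $\partial f_0(z)$ is a single point for $z\in Z$. Suppose also that for $z\notin Z$, every element of $\partial f_0(z)$ has nonzero $x$-component and nonzero $y$-component.*

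*Then for every continuous function $\delta>0$ there is $f\in C^1$ with $|f-f_0|\le\delta$, such that $f=f_0$ and $\nabla f=\nabla f_0$ on $Z$, while $\nabla_xf\ne0$ and $\nabla_yf\ne0$ off $Z$.*

*Proof.* Let $O$ be the complement of $Z$. The sets $\partial f_0(z)$ are compact and convex, and they depend upper semicontinuously on $z$. Separation and a partition of unity give continuous fields $V=(V_x,0)$ and $W=(0,W_y)$ on $O$ with
$$\langle\zeta,V(z)\rangle>1,\qquad\langle\zeta,W(z)\rangle>1\qquad\text{for all }\zeta\in\partial f_0(z).$$

On $O$, put $\delta'=\min\{\delta,\ d(\cdot,Z)^2,\ 1/(|V|+|W|)\}$. Let $(\chi_j)_{j\ge1}$ be a locally finite smooth partition of unity on $O$ with compact supports. Let $g_j$ be a mollification of $f_0$ at radius $\rho_j$. If $\rho_j$ is small enough, then on the support of $\chi_j$,
$$\rho_j\le d(\cdot,Z),\qquad\langle\nabla g_j,V\rangle>1,\qquad\langle\nabla g_j,W\rangle>1,\qquad|g_j-f_0|\,(1+|\nabla\chi_j|)\le2^{-j}\delta'.$$

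Set $f=\sum_j\chi_jg_j$ on $O$ and $f=f_0$ on $Z$. On $O$ we have $|f-f_0|\le\delta'$ and
$$\nabla f=\sum_j\chi_j\nabla g_j+\sum_j(g_j-f_0)\nabla\chi_j .$$
The second sum has norm at most $\delta'$. So $\langle\nabla f,V\rangle>0$ and $\langle\nabla f,W\rangle>0$ on $O$.

Let $z_0\in Z$. Since $\partial f_0(z_0)$ is a single point, $f_0$ is differentiable at $z_0$. Since $|f-f_0|\le d(\cdot,Z)^2$, so is $f$, with the same gradient. For every $z$, the vector $\nabla f(z)$ lies within $|z-z_0|^2$ of the convex hull of the subgradients of $f_0$ on the closed ball of radius $2|z-z_0|$ about $z_0$. Upper semicontinuity now shows that $\nabla f$ is continuous at $z_0$. ∎
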